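\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{prop}[subsection]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[subsection]{Definition}
\newtheorem{remark}[subsection]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\tri}{\triangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[The price of symmetry in optimal quantization]{The price of symmetry in optimal quantization, and symmetry breaking on perturbed stretched Sierpi\'nski triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimal sets of $n$-means for a symmetric measure are often sought among symmetric sets. We bound what this restriction can lose. For every probability measure on $\R^d$ that has finite second moment and is invariant under reflection in a hyperplane, the best symmetric set of at most $n$ points has error at most $(3+\sqrt5)/2$ times the optimal error. No constant below $2$ is possible for any $n\ge2$, and $2$ is the exact constant when $n=2$ or $d=1$. We then add a fourth map, of arbitrarily small weight, to the nonuniform stretched Sierpi\'nski triangle of Pandey and Roychowdhury. The measure stays symmetric, but it has no symmetric optimal set for any $n\ge3^8$. Other parameters give a symmetric self-similar measure with no symmetric optimal set for any $n\ge2$. For planar rotations of order $m\ge11$, the best constant valid for all $n$ is $m/(2\sin^2(\pi/m))$.
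\end{abstract}
\maketitle

\section{Introduction}

Quantization replaces a probability measure by finitely many points, chosen to make the mean squared error small. The standard reference is \cite{GL}. Exact solutions are rare, and many of them are found with the help of a symmetry of the measure. Throughout, all measures are Borel measures on $\R^d$ with finite second moment, $\|\cdot\|$ is the Euclidean norm, and $\sigma$ is the reflection in a hyperplane $H$. A set or a measure is \emph{symmetric} if it is invariant under $\sigma$.

\begin{defi}
The \emph{distortion error} of a finite set $\alpha$ for a finite measure $P$ is $V(P;\alpha)=\int\dist(x,\alpha)^2\,dP(x)$. The \emph{$n$th quantization error} and the \emph{$n$th symmetric quantization error} are
\begin{align*}
V_n&=\inf\{V(P;\alpha):1\le\card(\alpha)\le n\},\\
V_n^\sigma&=\inf\{V(P;\alpha):1\le\card(\alpha)\le n,\ \sigma\alpha=\alpha\}.
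\end{align*}
A set attaining $V_n$ is an \emph{optimal set of $n$-means}. For symmetric $P$ with $V_n>0$, we call $V_n^\sigma/V_n$ the \emph{price of symmetry}.
\end{defi}

A \emph{Voronoi partition} for $\alpha$ is a Borel partition $\{A_a:a\in\alpha\}$ of $\R^d$ such that $a$ is a nearest element of $\alpha$ to each point of $A_a$. We use the following standard facts (see \cite[Section~4]{GL}).

\begin{prop}\label{prop:GL}
Let $P$ be a probability measure whose support has at least $n$ points. Then an optimal set of $n$-means exists. For every such set $\alpha$ and every Voronoi partition for $\alpha$, each $A_a$ has positive probability and has centroid $a$.
\end{prop}

Let $\tri$ be the closed triangle with vertices $(0,0)$, $(1,0)$ and $(\frac12,\frac{\sqrt3}2)$. For $0<s\le\frac14$ put
\begin{equation}\label{eq:maps}
S_1(x)=sx,\quad S_2(x)=sx+(1-s)(1,0),\quad S_3(x)=2sx+(1-2s)(\tfrac12,\tfrac{\sqrt3}2).
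\end{equation}
Pandey and Roychowdhury \cite{PR} studied the self-similar measure $P_0$ generated by these maps with $s=\frac14$ and weights $(\frac15,\frac15,\frac35)$. It is symmetric about the line $x_1=\frac12$. Their induction formula for the optimal sets rests on three propositions \cite[Propositions~3.1, 3.3 and~3.4]{PR}, whose proofs use this symmetry to discard unsymmetric competitors. For two-means, for instance, only a mirror pair and a pair on the axis are compared. \c C\"omez and Roychowdhury \cite{CR} argue similarly for the uniform triangle, and \cite{PR} proposes the method for more general fractal measures.

It is known that a symmetric measure can have unsymmetric optimal sets. Examples on the line appear in \cite{AW,T}. Self-similar examples are the classical Cantor distribution with $n=3$ \cite{GL1} and the triadic Cantor distribution with $n=2$ \cite{R}. For these two measures, symmetry returns at every power of $2$ and of $3$, respectively. A related effect for models of bounded rank is discussed in \cite{CC}. These examples leave two questions. How far from optimal can the best symmetric set be? Must a symmetric self-similar measure have a symmetric optimal set for some $n\ge2$?

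\subsection{Delineation}
Section~2 contains the lemmas. In Theorem~\ref{th:main} we prove that
\begin{equation}\label{eq:main}
V_n\ \ge\ \frac{3-\sqrt5}{2}\,V_n^\sigma
\end{equation}
for every symmetric probability measure, every $n$ and every $d$. The constant is about $0.382$. It improves to $\frac12$ when $n=2$ or $d=1$ (Propositions~\ref{prop:two} and~\ref{prop:line}). It cannot exceed $\frac12$ for any $n\ge2$, and for $n=3$ this is already so for measures generated by \eqref{eq:maps} (Proposition~\ref{prop:sharp}).

In Theorem~\ref{th:example} we answer the second question negatively, with a measure generated by \eqref{eq:maps} and a fourth map. The same theorem gives arbitrarily small symmetric perturbations of $P_0$ with no symmetric optimal set for any $n\ge3^8$. Section~5 determines the largest price of planar rotational symmetry of each order $m\ge11$.

\subsection{Significance of the work}
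The results show how far the symmetry argument of \cite{PR} extends. It always determines the quantization error within a factor $2.62$. It can be wrong by a factor $2$, and it can miss every optimal set for every $n\ge2$. We neither use nor contradict the three propositions of \cite{PR} about $P_0$ itself.

We know of no earlier bound of the form \eqref{eq:main}. The closest work concerns rounding in facility location \cite{CGTS,S}. A symmetric set is a choice of centers in a half-space, in which a center on $H$ has weight one and any other center has weight two. A set $\alpha$ and its mirror image together give a half-integral choice. That viewpoint suggests that some constant should exist. Our constant comes from an identity for squared Euclidean distances (Lemma~\ref{lem:three}) and an averaging argument.

\section{Basic definitions and lemmas}

In the general arguments we choose coordinates $x=(h(x),\bar x)\in\R\times\R^{d-1}$ such that $\sigma x=(-h(x),\bar x)$. We put
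\[
\varphi=\frac{1+\sqrt5}2,\qquad \kappa=\frac{\varphi^2}2,\qquad \|x\|_\kappa^2=\kappa h(x)^2+\|\bar x\|^2 .
\]
Then $\kappa-1=1/(2\varphi)$ and $2\kappa-1=\varphi$. If $\nu$ is a finite measure with mass $m$ and centroid $g$, its \emph{inertia} is $I(\nu)=\int\|x-g\|^2\,d\nu$. The zero measure has inertia $0$ and an arbitrary centroid. We often use the identity
\begin{equation}\label{eq:steiner}
\int\|x-c\|^2\,d\nu=I(\nu)+m\|g-c\|^2,
\end{equation}
which also holds in each coordinate separately.

The first lemma bounds the cost of merging two clusters that share an atom.

\begin{lemma}\label{lem:three}
Let $\nu,\nu'$ have masses $p,q\ge0$, and let $\xi=w\delta_x$ with $w>0$. Put
\[
R=I(\nu+\xi)-I(\nu),\quad R'=I(\nu'+\xi)-I(\nu'),\quad T=I(\nu+\xi+\nu')-I(\nu)-I(\nu').
\]
Then $wT\le(q+w)R+(p+w)R'$.
\end{lemma}

\begin{proof}
Translate so that $x=0$. Let $A,B$ be the centroids of $\nu,\nu'$, and let $N=p+q+w$. By \eqref{eq:steiner},
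\[
R=\frac{pw}{p+w}\|A\|^2,\quad R'=\frac{qw}{q+w}\|B\|^2,\quad T=p\|A\|^2+q\|B\|^2-\frac{\|pA+qB\|^2}{N}.
\]
Comparing the coefficients of $\|A\|^2$, $\|B\|^2$ and $\langle A,B\rangle$ gives
\[
\frac{(q+w)R+(p+w)R'}{w}-T=\frac{pq}{N}\Big\|\sqrt{\tfrac{q+w}{p+w}}\,A+\sqrt{\tfrac{p+w}{q+w}}\,B\Big\|^2\ge0.\qedhere
\]
\end{proof}

The next definition will record how a Voronoi partition overlaps its mirror image.

\begin{defi}
A \emph{network} is a finite simple bipartite graph with the following data. Each edge $e$ carries a measure $\xi_e=w_e\delta_{x_e}$ with $w_e>0$ and $x_e\in\R^d$. Each vertex $v$ carries a measure $\zeta_v=\ell_v\delta_{z_v}$ with $\ell_v\ge0$ and $z_v\in H$. Write
\[
\nu_v=\zeta_v+\sum_{e\ni v}\xi_e,
\]
and let $m_v$ and $g_v$ be the mass and centroid of $\nu_v$. For a set $F$ of edges at $v$, let $g_{v,F}$ be the centroid of $\zeta_v+\sum_{e\in F}\xi_e$. The \emph{potential} of the network is
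\[
\Psi=\sum_v\big(I(\nu_v)+\psi_v\big),\qquad\text{where }\ \psi_v=\ell_v\max_F h(g_{v,F})^2 .
\]
\end{defi}

Thus $\psi_v\ge\ell_vh(g_v)^2$, and $\psi_v$ does not increase when edges are deleted.

\begin{lemma}\label{lem:golden}
For every vertex $v$ of a network and every $a\in\R^d$,
\[
I(\nu_v)+\psi_v\le\sum_{e\ni v}w_e\|x_e-a\|_\kappa^2+\ell_v\big(2\kappa h(a)^2+\|\bar z_v-\bar a\|^2\big).
\]
\end{lemma}

\begin{proof}
Define $D,\tau\ge0$ by $D^2=\sum_{e\ni v}w_e(h(x_e)-h(a))^2$ and $\tau^2=\ell_vh(a)^2$. By \eqref{eq:steiner},
\[
I(\nu_v)\le\int\|\bar x-\bar a\|^2\,d\nu_v+D^2+\tau^2 .
\]
It therefore suffices to prove that $\psi_v\le D^2/(2\varphi)+\varphi\tau^2$. We may assume $\ell_v>0$. Given $F$, put $W=\sum_{e\in F}w_e$ and $y=W/(W+\ell_v)$. Since $h(z_v)=0$, the Cauchy--Schwarz inequality gives
\[
\sqrt{\ell_v}\,|h(g_{v,F})|\le\sqrt{\ell_v}\,\frac{\sqrt W D+W|h(a)|}{W+\ell_v}=\sqrt{y(1-y)}\,D+y\tau .
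\]
By the same inequality, the square of the right side is at most
\[
\Big(2\varphi y(1-y)+\frac{y^2}{\varphi}\Big)\Big(\frac{D^2}{2\varphi}+\varphi\tau^2\Big).
\]
As $2\varphi-1/\varphi=\varphi^2$, the first factor equals $1-(1-\varphi y)^2\le1$.
\end{proof}

The last lemma keeps points of high density away from Voronoi boundaries. Its proof uses the transfer step of Hartigan's $k$-means method (see \cite{TV}).

\begin{lemma}\label{lem:density}
Let $\alpha$ be an optimal set of $n$-means for a probability measure $P$ with infinite support. If $\limsup_{\rho\to0}P(B(z,\rho))/\rho=\infty$, where $B(z,\rho)$ is the closed ball, then $z$ has only one nearest element in $\alpha$.
\end{lemma}

\begin{proof}
Suppose that $z$ has at least two nearest elements, so that $R=\dist(z,\alpha)>0$. Fix a Voronoi partition. For small $\rho<R$, the ball $B(z,\rho)$ meets $A_a$ only if $a$ is nearest to $z$. For one such $a$, the set $E=A_a\cap B(z,\rho)$ has mass $\mu\ge P(B(z,\rho))/n$. Let $b\ne a$ be another element nearest to $z$.

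For $x\in E$ we have $\|x-b\|^2-\|x-a\|^2=2\langle x-z,a-b\rangle\le4R\rho$. Assigning $E$ to $b$ thus adds at most $4R\rho\mu$ to the error. Now move $b$ to the centroid of $A_b\cup E$. By Proposition~\ref{prop:GL} and \eqref{eq:steiner}, this saves
\[
\frac1{P(A_b\cup E)}\Big\|\int_E(x-b)\,dP\Big\|^2\ge\mu^2(R-\rho)^2 .
\]
Optimality gives $\mu\le4R\rho/(R-\rho)^2$. Hence $P(B(z,\rho))=O(\rho)$, a contradiction.
\end{proof}

\section{The price of symmetry for all $n\ge2$}

In this section $P$ is a symmetric probability measure on $\R^d$. We begin with two-means, where the symmetric sets are exactly the two cases compared in \cite[Proposition~3.1]{PR}.

\begin{prop}\label{prop:two}
We have $V_2^\sigma\le2V_2$.
\end{prop}

\begin{proof}
We may assume that $P$ is not a point mass. Let $X=(Z,Y)$ have law $P$, with $Z=h(X)$, and translate along $H$ so that $EX=0$. Let $\{A,A^c\}$ be a Voronoi partition for an optimal set. Put $t=P(A)$ and $\chi=(1_A-t)/\sqrt{t(1-t)}$. By Proposition~\ref{prop:GL},
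\[
V_2=(EZ^2-u)+(E\|Y\|^2-w),\quad\text{where }u=(E[Z\chi])^2,\ \ w=\|E[Y\chi]\|^2 .
\]
Both brackets are nonnegative. Projecting the two optimal elements onto $H$ gives $V_2^\sigma\le V_2+u$. The mirror pair $(\pm E|Z|,0)$ gives $V_2^\sigma\le V_2+u+w-(E|Z|)^2$.

Let $\beta$ be the squared $L^2(P)$ norm of the odd part $(\chi-\chi\circ\sigma)/2$. Since $Z$ is odd and $Y$ is even under $\sigma$,
\[
u\le\beta\,EZ^2,\qquad w\le(1-\beta)E\|Y\|^2 .
\]
If $\beta\le\frac12$, then $u\le EZ^2-u\le V_2$, and the first competitor suffices.

Suppose that $\beta>\frac12$. Then $w\le E\|Y\|^2-w$. Since $P(A\setminus\sigma A)=P(\sigma A\setminus A)\le\min(t,1-t)$, we have
\[
\beta=\frac{P(A\setminus\sigma A)}{2t(1-t)}\le\frac1{1+|2t-1|}.
\]
Also $|E[Z1_A]|\le\frac12E|Z|$, so $(E|Z|)^2\ge4t(1-t)u$. Therefore
\[
u-(E|Z|)^2\le(2t-1)^2u\le(\beta^{-1}-1)u\le EZ^2-u,
\]
and the second competitor suffices.
\end{proof}

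For general $n$ we first solve a finite problem.

\begin{prop}\label{prop:network}
Consider a network with $n$ vertices and potential $\Psi$, and let $\nu=\sum_e\xi_e+\sum_v\zeta_v$. There is a symmetric set $\Gamma$ with $\card(\Gamma)\le n$ and $V(\nu;\Gamma)\le\Psi$. (If $\nu=0$, we allow $\Gamma=\emptyset$, with error $0$.)
\end{prop}

\begin{proof}
We use induction on $n$, and may assume $\nu\ne0$. For an edge $e$ at $v$, let $R_{e,v}=I(\nu_v)-I(\nu_v-\xi_e)$. For a vertex $u$, let
\[
O_u=\sum_{e=uv}R_{e,v},
\]
the sum being over the edges at $u$. This is the inertia lost by the neighbors of $u$ when these edges are deleted. We consider two kinds of steps.

\emph{Step at a vertex $u$.} Delete $u$ and its edges, and serve the deleted mass $\nu_u$ by the projection of $g_u$ onto $H$. This uses one point and costs $I(\nu_u)+m_uh(g_u)^2$. The potential falls by at least $I(\nu_u)+\psi_u+O_u$. So the fall minus the cost is at least
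\[
D_u=\psi_u+O_u-m_uh(g_u)^2 .
\]

\emph{Step at an edge $e=uv$.} Delete $u$, $v$ and their edges. Serve the deleted mass $\nu_u+\nu_v-\xi_e$ by its centroid, and also take the mirror image of that centroid. This uses at most two points. Write the cost as
\[
I(\nu_u+\nu_v-\xi_e)=I(\nu_u-\xi_e)+I(\nu_v-\xi_e)+T_e .
\]
Since the graph is simple and bipartite, each remaining vertex loses at most one edge. Hence the potential falls by at least
\[
I(\nu_u)+I(\nu_v)+\psi_u+\psi_v+(O_u-R_{e,v})+(O_v-R_{e,u}).
\]
So the fall minus the cost is at least
\[
D_e=\psi_u+\psi_v+O_u+O_v-T_e .
\]

We average these quantities with the weights $\ell_u$ and $w_e$. Since $m_u=\ell_u+\sum_{e\ni u}w_e$,
\begin{align*}
\sum_u\ell_uD_u+\sum_ew_eD_e={}&\sum_um_u\big(\psi_u-\ell_uh(g_u)^2\big)\\
&+\sum_{e=uv}\big(m_uR_{e,v}+m_vR_{e,u}-w_eT_e\big).
\end{align*}
The first sum on the right is nonnegative by the definition of $\psi_u$. The second is nonnegative by Lemma~\ref{lem:three}, applied to $\nu_u-\xi_e$, $\nu_v-\xi_e$ and $\xi_e$. The weights are not all zero, so some step costs no more than the fall in potential. That step uses a symmetric set with at most as many points as it deletes vertices. Perform it and apply the induction hypothesis to the remaining network.
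\end{proof}

We can now prove the lower bound \eqref{eq:main}, in a slightly more precise form.

\begin{theorem}\label{th:main}
Let $P$ be a symmetric probability measure on $\R^d$, and let $1\le\card(\alpha)\le n$. Let $f:\R^d\to\alpha$ be a Borel map that sends each point to a nearest element of $\alpha$. Then
\begin{equation}\label{eq:refined}
V_n^\sigma\le2V(P;\alpha)+\frac{\sqrt5-1}2\int h\big(x-f(x)\big)^2\,dP(x).
\end{equation}
In particular, $V_n^\sigma\le\frac{3+\sqrt5}2\,V_n$ for all $n\ge1$.
\end{theorem}

\begin{proof}
Write $\hat x=(|h(x)|,\bar x)$, and let $\mu$ be the image of $P$ under $x\mapsto\hat x$. Since $P$ is symmetric and $2(\kappa-1)=(\sqrt5-1)/2$, the right side of \eqref{eq:refined} equals $\int J\,d\mu$, where
\[
J(x)=\|x-f(x)\|_\kappa^2+\|\sigma x-f(\sigma x)\|_\kappa^2 .
\]
Divide $\alpha$ into two classes, according as $h(a)\ge0$ or $h(a)<0$. We partition the half-space $\{h\ge0\}$ as follows. For $x$ in it, write $a=f(x)$ and $b=f(\sigma x)$.

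\emph{Case~1. The elements $a$ and $b$ lie in different classes.} Put $x$ in a set $E_e$ indexed by the unordered pair $e=\{a,b\}$. Since $h(x)\ge0$,
\begin{equation}\label{eq:edge}
J(x)\ge\|x-\hat a\|_\kappa^2+\|x-\hat b\|_\kappa^2 .
\end{equation}

\emph{Case~2. The elements $a$ and $b$ lie in the same class.} Let $v\in\{a,b\}$ be the one nearer to $H$, with $v=a$ in case of a tie. Put $x$ in a set $L_v$. We have $h(a)h(b)\ge h(v)^2$ and
\[
(h(x)-h(a))^2+(h(x)+h(b))^2=h(x)^2+(h(x)-h(a)+h(b))^2+2h(a)h(b).
\]
Hence
\begin{equation}\label{eq:loop}
J(x)\ge\kappa h(x)^2+2\kappa h(v)^2+\|\bar x-\bar v\|^2 .
\end{equation}

Form a network with vertex set $\alpha$. Its edges are the pairs $e$ with $w_e:=\mu(E_e)>0$, and $x_e$ is the centroid of $\mu|_{E_e}$. Put $\ell_v=\mu(L_v)$, and let $z_v$ be the projection onto $H$ of the centroid of $\mu|_{L_v}$. Every edge joins the two classes, so the graph is bipartite. Let
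\[
K=\sum_e\int_{E_e}\|x-x_e\|^2\,d\mu+\sum_v\int_{L_v}\|x-z_v\|^2\,d\mu .
\]
Integrate \eqref{eq:edge} and \eqref{eq:loop}, using \eqref{eq:steiner} in each coordinate and $\kappa\ge1$. With Lemma~\ref{lem:golden} for $a=\hat v$, this gives
\[
\int J\,d\mu\ge K+\sum_v\Big(\sum_{e\ni v}w_e\|x_e-\hat v\|_\kappa^2+\ell_v\big(2\kappa h(v)^2+\|\bar z_v-\bar v\|^2\big)\Big)\ge K+\Psi .
\]

Take $\Gamma$ from Proposition~\ref{prop:network}. It is symmetric, so $V(P;\Gamma)=V(\mu;\Gamma)$. Serve $E_e$ by an element of $\Gamma$ nearest to $x_e$. By \eqref{eq:steiner}, this costs $\int_{E_e}\|x-x_e\|^2\,d\mu+w_e\dist(x_e,\Gamma)^2$. Serve $L_v$ by an element $c\in\Gamma$ nearest to $z_v$. Since $z_v\in H$, we can choose $c$ with $h(c)\ge0$. Then
\[
\int_{L_v}\langle x-z_v,z_v-c\rangle\,d\mu=-h(c)\int_{L_v}h(x)\,d\mu\le0,
\]
so the cost is at most $\int_{L_v}\|x-z_v\|^2\,d\mu+\ell_v\dist(z_v,\Gamma)^2$. Adding these bounds gives $V(P;\Gamma)\le K+\Psi\le\int J\,d\mu$, which is \eqref{eq:refined}. The last assertion follows because the integral in \eqref{eq:refined} is at most $V(P;\alpha)$.
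\end{proof}

\begin{prop}\label{prop:line}
If $d=1$, then $V_n^\sigma\le2V_n$ for all $n\ge1$.
\end{prop}

\begin{proof}
Keep the notation of the preceding proof, but define $J$ with $\kappa$ replaced by $1$. Inequalities \eqref{eq:edge} and \eqref{eq:loop} hold with the same replacement. Suppose that $x>0$ falls under Case~2. Then one of $x,-x$ has a nearest element on the other side of $0$, or at $0$. That element is the unique element of $\alpha$ nearest to $0$. Thus $L_v$ is empty unless $v=f(0)$.

If the class of $f(0)$ contains at most half of $\alpha$, let $\Gamma$ consist of this class and its mirror image. Otherwise let $\Gamma$ consist of the other class, its mirror image and $0$. In both cases $\card(\Gamma)\le n$. On each $E_e$, \eqref{eq:edge} gives $\dist(x,\Gamma)^2\le J(x)$. On $L_{f(0)}$ the same bound follows from \eqref{eq:loop}, because $\Gamma$ contains $0$ or $|f(0)|$. Integration gives $V(P;\Gamma)\le2V(P;\alpha)$.
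\end{proof}

The factor $2$ cannot be lowered.

\begin{prop}\label{prop:sharp}
$(i)$ For every $d\ge1$ and $n\ge2$, the supremum of $V_n^\sigma/V_n$ over symmetric probability measures on $\R^d$ is at least $2$.

$(ii)$ The supremum of $V_3^\sigma/V_3$ over the self-similar measures generated by \eqref{eq:maps}, with $0<s\le\frac14$ and positive weights $(p,p,q)$, is at least $2$.
\end{prop}

\begin{proof}
$(i)$ We place atoms on a line perpendicular to $H$, with coordinate $h$. Let $\Gamma$ be symmetric with at most $n$ points. Assign each atom $x\notin H$ to a nearest element $\gamma(x)\in\Gamma$, in such a way that $\gamma(\sigma x)=\sigma\gamma(x)$.

Let $n=2k+1$, and give mass $\delta=1/(n+1)$ to each of $\pm1,\dots,\pm(k+1)$. Merging two adjacent atoms shows that $V_n\le\delta/2$. Some atoms $x\ne x'$ have $\gamma(x)=\gamma(x')$. If $x'=\sigma x$, they cost at least $2\delta$. Otherwise $\{x,x'\}$ and $\{\sigma x,\sigma x'\}$ are disjoint pairs, and each costs at least $\delta/2$. Hence $V_n^\sigma\ge\delta\ge2V_n$.

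Let $n=2k$. Give mass $\delta$ to each of $\pm1,\pm3,\dots,\pm(2k-1)$, and mass $M=1-n\delta$ to $0$. Then $V_n\le\delta$. If two nonzero atoms share an element of $\Gamma$, they cost at least $2\delta$. Otherwise $\gamma$ is onto, so $0$ has a nearest element $c=\gamma(x)$. The atoms $0,x,\sigma x$ then cost
\[
M\|c\|^2+2\delta\|x-c\|^2\ge\frac{2\delta M}{M+2\delta}.
\]
Now let $\delta\to0$.

$(ii)$ Fix $s\le\frac18$. As $q\to0$, the measure converges weakly to the Cantor measure $Q$ generated by $S_1,S_2$ with equal weights. Both $\sqrt{V_3}$ and $\sqrt{V_3^\sigma}$ are $1$-Lipschitz in the quadratic Wasserstein distance, so it suffices to treat $Q$. Let $V<1$ be its variance. Then $V_3(Q)\le(s^2+s^4)V/2$.

A symmetric set of at most three points has at most one element $a$ strictly to the left of the axis. Its other elements are at distance at least $\frac14$ from $S_1(\tri)$. If there is no such $a$, or if $\dist(a,S_1(\tri))\ge s$, then the error is at least $s^2$. Otherwise $a$ is nearest to every point of $S_1(\tri)$, and the error is at least $s^2V$ by \eqref{eq:steiner} and symmetry. Thus $V_3^\sigma(Q)/V_3(Q)\ge2/(1+s^2)$. Now let $s\to0$.
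\end{proof}

\section{Self-similar measures without symmetric optimal sets}

In this section $H$ is the line $x_1=\frac12$. To the maps \eqref{eq:maps} we add
\[
S_4(x)=\eta x+(1-\eta)z,\qquad z=(\tfrac12,0),\qquad 0<\eta<\tfrac1{100}.
\]
The triangles $\tri_i=S_i(\tri)$, $1\le i\le4$, are pairwise disjoint subsets of $\tri$. Let $P$ be the self-similar measure generated by $S_1,\dots,S_4$ with positive weights $(p,p,q,\eps)$, where $2p+q+\eps=1$. It is symmetric about $H$. Let $j$ be the least positive integer with $s^j\le\frac1{160}$, and put
\[
\theta=\frac{p^j}{3200},\qquad r=4qs^2 .
\]

The idea is as follows. If $\eta<\eps$, then $P$ has high density at $z$ and at its images under the powers of $S_3$. A symmetric optimal set must serve these points from the axis. At a suitable scale, the element that does so serves too little mass to be worth keeping.

\begin{prop}\label{prop:break}
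Suppose that $\eta<\eps\le r\theta/4$. If $V_n<\theta$, then no optimal set of $n$-means for $P$ is symmetric.
\end{prop}

\begin{proof}
Suppose that $\alpha$ is symmetric and optimal. Put $\delta=\frac1{40}$ and $g=\frac12-s\ge\frac14$. Let $y=(s,0)$ be the right vertex of $\tri_1$. Then $\|y-z\|=g$, and every point of $\tri_3$ has second coordinate at least $\sqrt3\,g$. Let
\[
\lambda=\sup_{b\in\R^2}\big(V(P;\alpha)-V(P;\alpha\cup\{b\})\big).
\]
The support of $P$ is infinite, so $0<\lambda\le V_n<\theta$. Choose $k\ge0$ with
\begin{equation}\label{eq:scale}
\theta r^{k+1}\le\lambda<\theta r^k .
\end{equation}

\emph{Claim~1. For $0\le i\le k$ there is $a_i\in\alpha$ with $\|a_i-S_3^i(y)\|\le(2s)^i\delta$.}

The triangle $S_3^iS_1S_2^{j-1}(\tri)$ contains $S_3^i(y)$, has mass $q^ip^j$, and has diameter at most $(2s)^i\delta/4$. If there were no such $a_i$, adding $S_3^i(y)$ to $\alpha$ would save at least
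\[
q^ip^j(2s)^{2i}\big(\tfrac9{16}-\tfrac1{16}\big)\delta^2=\theta r^i>\lambda .
\]
This proves the claim.

Put $z_k=S_3^k(z)\in H$. For each $l\ge1$, the ball $B(z_k,(2s)^k\eta^l)$ contains $S_3^kS_4^l(\tri)$, which has mass $q^k\eps^l$. Since $\eta<\eps$, Lemma~\ref{lem:density} shows that $z_k$ has a unique nearest element $c\in\alpha$. As $\alpha$ is symmetric, $c\in H$. Comparison with $a_k$ gives
\begin{equation}\label{eq:c}
\|c-z_k\|\le(2s)^k(g+\delta).
\end{equation}
Let $A_c$ be the part belonging to $c$ in a Voronoi partition.

\emph{Claim~2. The set $A_c$ meets the support of $P$ only in $S_3^k(\tri_3\cup\tri_4)$.}

The support is covered by $S_3^k(\tri_3)$ and the sets $S_3^i(\tri_1\cup\tri_2\cup\tri_4)$ with $0\le i\le k$. Fix such an $i$ and rescale by $S_3^{-i}$, which preserves $H$. A point of $\tri_1$ at distance $\rho\le s$ from $y$ is within $\rho+\delta$ of $a_i$. Its distance from $H$ is at least $g+\rho/2$, which exceeds $\rho+\delta$. So it is not in $A_c$. The same holds for $\tri_2$, with $\sigma a_i$ in place of $a_i$.

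Now let $i<k$. After rescaling, $z_k\in\tri_3$, so by \eqref{eq:c} the second coordinate of $c$ is at least $\sqrt3\,g-\frac12(g+\delta)$. For $x\in\tri_4$ we have $\|x-z\|\le\eta$, and therefore
\[
\|x-c\|-\|x-a_i\|\ge\big(\sqrt3-\tfrac32\big)g-\tfrac32\delta-2\eta>0.058-0.0375-0.02>0 .
\]
This proves the claim.

Let $q^k\mu_3$ and $q^k\mu_4$ be the masses of $A_c$ in $S_3^k(\tri_3)$ and $S_3^k(\tri_4)$. Then $\mu_4\le\eps$. Rescale by $S_3^{-k}$ and take second coordinates in the centroid condition of Proposition~\ref{prop:GL}. With \eqref{eq:c}, this gives
\[
\sqrt3\,g\,\mu_3\le(g+\delta)(\mu_3+\mu_4)\le1.1\,g\,(\mu_3+\mu_4).
\]
Hence $\mu_3\le2\mu_4$, and $P(A_c)\le3\eps q^k$.

The element $a_k$ is not on $H$, so $a_k\ne c$. It is within $(2s)^k(1+\delta)$ of every point of $S_3^k(\tri)$. Serving $A_c$ by $a_k$ therefore costs at most
\[
3(1+\delta)^2\eps r^k<4\eps r^k\le\theta r^{k+1}\le\lambda ,
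\]
by \eqref{eq:scale}. By the definition of $\lambda$, adding a suitable point $b$ saves more than $3(1+\delta)^2\eps r^k$. Then $(\alpha\setminus\{c\})\cup\{b\}$ has smaller error than $\alpha$, a contradiction.
\end{proof}

\begin{theorem}\label{th:example}
$(i)$ Let $s=\frac14$, $p=\frac15(1-\eps)$, $q=\frac35(1-\eps)$ and $0<\eta<\eps\le10^{-8}$. Then $P$ has no symmetric optimal set of $n$-means for any $n\ge3^8$. As $\eps\to0$, these measures converge weakly to the measure $P_0$ of \cite{PR}.

$(ii)$ Let $s=\frac1{160}$, $q=10^{-4}$, $\eps=10^{-13}$, $\eta=10^{-14}$ and $p=\frac12(1-q-\eps)$. Then $P$ has no symmetric optimal set of $n$-means for any $n\ge2$.
\end{theorem}

\begin{proof}
We check the hypotheses of Proposition~\ref{prop:break}. The triangle $\tri$ has diameter $1$ and squared circumradius $\frac13$.

$(i)$ Here $j=4$, $\theta>4\cdot10^{-7}$ and $r>0.14$. So $r\theta/4>10^{-8}\ge\eps$. Place a point at the center of each of the $3^8$ triangles of level eight formed with $S_1,S_2,S_3$ only. The mass outside these triangles is at most $8\eps$, and $2ps^2+4qs^2\le\frac7{40}$. Hence, for $n\ge3^8$,
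\[
V_n\le\tfrac13\big(\tfrac7{40}\big)^8+8\eps<3.8\cdot10^{-7}<\theta .
\]
For the convergence, note that the mass of each triangle formed with $S_1,S_2,S_3$ tends to its $P_0$-mass as $\eps\to0$.

$(ii)$ Here $j=1$, $\theta>1.5\cdot10^{-4}$ and $r>1.5\cdot10^{-8}$. So $r\theta/4>5\cdot10^{-13}>\eps$. Using the centers of $\tri_1$ and $\tri_2$, we obtain for $n\ge2$
\[
V_n\le\tfrac13s^2+q+\eps<1.2\cdot10^{-4}<\theta .\qedhere
\]
\end{proof}

\section{Some results and observations}

Rotational symmetry can be much more expensive than mirror symmetry. Let $G$ be the group of rotations of $\R^2$ about the origin by multiples of $2\pi/m$. Define $V_n^G$ as $V_n^\sigma$ was defined, using $G$-invariant sets. The proof below uses the greedy selection of disjoint neighborhoods that is familiar from facility location (see \cite{CGTS}).

\begin{theorem}\label{th:rot}
Let $m\ge11$. For every $G$-invariant probability measure on $\R^2$ and every $n\ge1$,
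\[
V_n^G\le\frac{m}{2\sin^2(\pi/m)}\,V_n .
\]
Equality holds for $n=m-1$ and the uniform distribution on the vertices of a regular $m$-gon centered at the origin.
\end{theorem}

\begin{proof}
By continuity in the quadratic Wasserstein distance, we may assume that $P$ has finite support $\Sigma$. Let $1\le\card(\alpha)\le n$, and put
\[
L(x)=\Big(\sum_{g\in G}\dist(gx,\alpha)^2\Big)^{1/2},\qquad c=\frac1{\sqrt2\sin(\pi/m)},\qquad b=\frac1{\sqrt m}.
\]
Then $\int L^2\,dP=mV(P;\alpha)$. Since $m\ge11$, we have $c\ge m/(\sqrt2\,\pi)>2+b$. It suffices to find an invariant set $\Gamma$ of at most $n$ points with $\dist(y,\Gamma)\le cL(y)$ for all $y\in\Sigma$.

Let $F=\{x\in\Sigma:\|x\|>cL(x)\}$. For $x\in F$, choose a nearest element of $\alpha$ to each point of the orbit $Gx$, and let $N(x)$ be the set of these elements. If two points of the orbit chose the same element, then $2\|x\|\sin(\pi/m)\le\sqrt2\,L(x)$, contrary to $x\in F$. So $\card N(x)=m$.

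Go through $F$ in order of nondecreasing $L$. Select $x$ whenever $N(x)$ is disjoint from the sets $N(x')$ of all points $x'$ already selected. This gives points $x_1,\dots,x_k$ with $km\le\card(\alpha)\le n$. Each $y\in F$ has $N(y)\cap N(x_i)\ne\emptyset$ for some $i$ with $L(x_i)\le L(y)$. Hence $\dist(y,Gx_i)\le2L(y)\le cL(y)$.

If $km<n$, take $\Gamma=\{0\}\cup\bigcup_iGx_i$. The origin serves $\Sigma\setminus F$ within the required distance.

If $km=n$, take $\Gamma=\bigcup_iGx_i$. Now the sets $N(x_i)$ cover $\alpha$. Let $y\in\Sigma\setminus F$. Some point of $Gy$ is within $bL(y)$ of $\alpha$, so $\dist(y,Gx_i)\le bL(y)+L(x_i)$ for some $i$. Consequently
\[
cL(x_i)<\|x_i\|\le\|y\|+\dist(y,Gx_i)\le(c+b)L(y)+L(x_i).
\]
It follows that
\[
\dist(y,\Gamma)\le\Big(b+\frac{c+b}{c-1}\Big)L(y)=\frac{c(1+b)}{c-1}\,L(y)\le cL(y).
\]

Finally, consider the regular $m$-gon inscribed in the unit circle. The only nonempty invariant set with fewer than $m$ points is $\{0\}$, so $V_{m-1}^G=1$. Merging two adjacent vertices gives $V_{m-1}\le2\sin^2(\pi/m)/m$. So equality holds.
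\end{proof}

\begin{remark}
For reflections with $d\ge2$ and $n\ge3$, we have not determined the largest price of symmetry. By Theorem~\ref{th:main} and Proposition~\ref{prop:sharp}, it lies between $2$ and $(3+\sqrt5)/2$. By \eqref{eq:refined}, any excess over $2$ is controlled by the part of the error perpendicular to the mirror. We do not know whether $V_n^\sigma\le2V_n$ always holds.
\end{remark}

\end{document}
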